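# On the approximability of ambiguous chance constrained network design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Erdoğan and Iyengar [10] solve ambiguous two-stage chance constrained problems given a list of the extreme points of a dual polytope, and apply their method to network design. We study what can be achieved for network design in polynomial time, when no such list is available. The network has $m$ nodes and two-way links. The demand is a non-negative nominal vector plus a linear function of a random vector whose distribution lies in a Prohorov ball around a centered Normal distribution. For violation probabilities up to $1/4$ we give a randomized polynomial-time algorithm with approximation ratio $5+2(\ln m)^{1/4}$. Our main result is that, under the randomized Exponential Time Hypothesis, no polynomial-time algorithm achieves the ratio $(\ln m)^{1/5-\eta}$ for any $\eta\in(0,1/5)$. The hard instances are series-parallel networks with correlated demands of both signs. The exact exponent, between $1/5$ and $1/4$, remains open.

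We also construct an example with independent demands. It shows that affine routing rules can lose a factor of order $\sqrt{\ln m}$, and that protecting each cut separately can require a margin of order $\ln m$ standard deviations. Both orders are tight.

## 1 Introduction

Consider a network with node set $\mathcal V$, link set $\mathcal E$ and a source $s$ of unlimited supply. Let $m=|\mathcal V|$ and $n=|\mathcal E|$. A *design* is a capacity vector $u\in\mathbf R^n_+$. It *routes* a demand vector $d$ if some flow $v$ with $|v_e|\le u_e$ has net inflow at least $d_i$ at every node $i\ne s$. The ambiguous chance constrained network design problem is

$$
\begin{aligned}
\mathrm{OPT}=\min\quad & c^Tu\\
\text{s.t.}\quad & \mathbb Q\big(H: u\text{ routes }\bar d+AH\big)\ge 1-\epsilon\quad\text{for all }\mathbb Q\text{ with }\rho_p(\mathbb Q,\mathbb Q_0)\le\beta,
\end{aligned}\tag{1}
$$

where $H\in\mathbf R^k$ and $\rho_p$ is the Prohorov metric for the Euclidean norm.

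Nemirovski and Shapiro [16] gave a sampling algorithm for two-stage chance constraints with a known distribution. Erdoğan and Iyengar [10] extended it to Prohorov balls and tested it on a four-node version of (1) with $A=I$ and one-way arcs. Their algorithm must decide whether a whole ball of parameters admits a recourse. For this purpose they assume that all extreme points of the dual polytope are listed. In a network these correspond to cuts, and there can be exponentially many. They single out this assumption as the serious one, and suggest enforcing the dual constraints only with high probability under some measure on the multipliers.

The closest later work concerns robust network design. Atamtürk and Zhang [3] and Chekuri et al. [6] proved hardness of exact solution for polyhedral demand sets. A ratio of $O(\ln m)$ follows from tree routing, by an argument of Gupta presented in [11], and from Räcke's oblivious routing [17]. We know of no better published ratio for ellipsoids. Al-Najjar, Ben-Ameur and Leguay [2] proved an $\Omega(\ln m/\ln\ln m)$ lower bound under the Exponential Time Hypothesis. They use many commodities and encode the hard problem in the demand polytope. In (1) there is one commodity, and ambiguity contributes only a Euclidean ball.

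We prove three results under Assumption 1 of § 2, which takes $\mathbb Q_0$ to be Normal, $\bar d\ge0$ and $\beta<\epsilon\le1/4$.

(a) The list of extreme points can be dropped at the price of a factor $5+2(\ln m)^{1/4}$ in cost (Theorem 1). The algorithm solves one second-order cone program and three linear programs.

(b) A power of $\ln m$ is unavoidable. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm achieves $(\ln m)^{1/5-\eta}$ when $A$ is part of the input (Theorem 2).

(c) For zero-mean demands, a margin of $O(\sqrt{\ln m\,\ln(n/(\epsilon-\beta))})$ standard deviations on every cut, beyond the margin due to $\beta$, ensures feasibility (Corollary 1). A margin of order $\ln m$ can be necessary even when $A=I$ and $n\le3m$ (Theorem 3). The same example shows that affine routing cannot match (a), and that the relaxation suggested in [10] is unsafe for measures that do not depend on the scenario.

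Our ratios are measured against the optimum of (1), whereas the guarantee in [10] refers to a tightened problem. Replacing each link by two opposite arcs of the same cost changes costs by at most a factor of two. Hence (b) also holds for one-way arcs.

Notation is fixed in § 2. Results (a) and (b) are proved in § 3 and § 4, the example is in § 5, and § 6 lists what remains open.

## 2 Notation

The norm $\|\cdot\|$ is Euclidean and $\Phi$ is the standard Normal distribution function. Recall that $\rho_p(\mathbb Q,\mathbb Q_0)$ is the infimum of the $\gamma$ such that $\mathbb Q(\mathcal B)\le\mathbb Q_0(\mathcal B^\gamma)+\gamma$ for all Borel sets $\mathcal B$, where $\mathcal B^\gamma$ is the closed $\gamma$-neighborhood of $\mathcal B$.

**Assumption 1** *The network is connected, $m\ge2$, and the data are rational. Moreover $c>0$, $\bar d\ge0$, $\mathbb Q_0=\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and $0\le\beta<\epsilon\le1/4$.*

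A *cut* is a non-empty set $\mathcal S\subseteq\mathcal V\setminus\{s\}$, and $\delta\mathcal S$ is the set of links with exactly one end in $\mathcal S$. We write $a_i^T$ for the row of $A$ at node $i$. The expressions $a(\mathcal S)$, $d(\mathcal S)$ and $u(\delta\mathcal S)$ denote sums over the indicated sets. By the max-flow min-cut theorem,

$$u\text{ routes }d\iff d(\mathcal S)\le u(\delta\mathcal S)\text{ for all cuts }\mathcal S.\tag{2}$$

A *ball design* is a design that routes $Az$ for all $\|z\|\le1$. Equivalently, $\|a(\mathcal S)\|\le u(\delta\mathcal S)$ for all cuts. Let $\mathrm{ROB}$ be the least cost of a ball design. For $u>0$ define the congestion

$$\operatorname{con}(u)=\max_{\mathcal S}\|a(\mathcal S)\|/u(\delta\mathcal S).$$

Orient the links arbitrarily, and let $\nabla_ef$ be the value of $f:\mathcal V\to\mathbf R$ at the head of $e$ minus its value at the tail. Put $a_s=-\sum_{i\ne s}a_i$ and $a(f)=\sum_if(i)a_i$. A *linear routing* is a family of vectors $r_e\in\mathbf R^k$ such that

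$$\sum_e(\nabla_ef)\,r_e=a(f)\quad\text{for all }f.\tag{3}$$

This says that, for every $h$, the flow $v_e=r_e^Th$ meets the demand $Ah$ exactly. Finally, let

$$\zeta=\beta+\sigma\Phi^{-1}(1-\epsilon+\beta).$$

## 3 Approximating the problem without extreme points

We use the algorithm in Figure 1. Steps 1–3 build a ball design. Step 4 builds a design that, after scaling, handles half of the random demands. The ball design then serves as a reserve against both the Normal tail and the ambiguity.

> 1. Minimize $c^Tu^1$ over linear routings $r$ and designs $u^1$ with $\|r_e\|\le u^1_e$ for all $e$.
> 2. Set $z_e=r_e/u^1_e$, with $z_e=0$ if $u^1_e=0$. Let $u^2$ be a cheapest design that routes each of the $2n$ demands $\pm Az_e$.
> 3. Set $\hat u=\frac12(u^1/\alpha+\alpha u^2)$, where $\alpha=(2\ln m)^{1/4}$.
> 4. Draw $H_1,\dots,H_T$ independently from $\mathbb Q_0$, where $T=\lceil Cn(m+\ln n)\rceil$ and $C$ is a large absolute constant. Minimize $c^Tu^3$ over $u^3$ and $\theta\in[0,1]^T$ such that $\sum_j\theta_j\ge0.7\,T$ and $u^3$ routes each $\theta_jAH_j$.
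> 5. Let $u^4$ be a cheapest design that routes $\bar d$. Return $u^4+4u^3+\zeta\hat u$.

Figure 1: Algorithm ReserveDesign

The analysis starts from a standard description of the feasible set. Let

$$\mathcal K_\beta(u)=\{h:\ \bar d(\mathcal S)+a(\mathcal S)^Th+\beta\|a(\mathcal S)\|\le u(\delta\mathcal S)\text{ for all cuts }\mathcal S\}.$$

**Lemma 1** *A design $u$ is feasible for (1) if and only if $\mathbb Q_0(\mathcal K_\beta(u))\ge1-\epsilon+\beta$. Every feasible design satisfies*

$$u(\delta\mathcal S)\ge\bar d(\mathcal S)+\zeta\|a(\mathcal S)\|\quad\text{for all cuts }\mathcal S.\tag{4}$$

**Proof:** By (2), $\mathcal K_0=\mathcal K_0(u)$ is the set of parameters whose demand is routed. The set $\mathcal K_\beta$ consists of the centers of the $\beta$-balls contained in $\mathcal K_0$. The equivalence is trivial if $\mathcal K_0=\mathbf R^k$, so assume otherwise.

If $\rho_p(\mathbb Q,\mathbb Q_0)\le\beta$ and $\mathcal B\subseteq\mathcal K_0^c$ is compact, then $\mathbb Q(\mathcal B)\le\mathbb Q_0(\mathcal B^\beta)+\beta\le\mathbb Q_0(\mathcal K_\beta^c)+\beta$. Hence

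$$\mathbb Q(\mathcal K_0^c)\le\min\{1,\mathbb Q_0(\mathcal K_\beta^c)+\beta\}.$$

This bound is attained. Move every point of $\mathcal K_\beta^c$ into $\mathcal K_0^c$ by a shift of length at most $\beta$. Then move a further mass $\min\{\beta,\mathbb Q_0(\mathcal K_\beta)\}$ from $\mathcal K_\beta$ to any point of $\mathcal K_0^c$.

Finally, each half-space defining $\mathcal K_\beta$ must have measure at least $1-\epsilon+\beta$. This is (4). ■

The next proof adapts the heat kernel and entropy method for the localization of electrical flows, due to Gurel-Gurevich, Nachmias and Sachdeva [12]. See [18] for an application of their bound to oblivious routing.

**Lemma 2** *For every ball design $u$ there is a linear routing with $\|r_e\|\le\sqrt{2\ln m}\;u_e$ for all $e$.*

**Proof:** By a limiting argument we may assume $u>0$. Since $a(\mathcal V)=0$, the inequality $\|a(\mathcal S)\|\le u(\delta\mathcal S)$ holds for all $\mathcal S\subseteq\mathcal V$. Integrating it over the level sets of $f$ gives

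$$\|a(f)\|\le\sum_eu_e|\nabla_ef|.\tag{5}$$

Fix a positive probability vector $p$ on $\mathcal E$. Put $\kappa_e=u_e^2/p_e$, and define a probability vector on $\mathcal V$ by $\nu(i)=\frac12\sum_{e\ni i}p_e$. Choose an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{m-1}$ of $L^2(\nu)$ such that

$$\sum_e\kappa_e\nabla_e\phi_j\nabla_ef=\lambda_j\sum_i\nu(i)\phi_j(i)f(i)\quad\text{for all }f.$$

Here $\lambda_0=0$ and $\lambda_j>0$ for $j\ge1$. The vectors $r_e=\kappa_e\sum_{j\ge1}\lambda_j^{-1}(\nabla_e\phi_j)\,a(\phi_j)$ satisfy (3). In terms of the heat kernel $f_{i,t}=\sum_je^{-\lambda_jt}\phi_j(i)\phi_j$, orthonormality gives

$$\sum_ep_e\frac{\|r_e\|^2}{u_e^2}=\sum_{j\ge1}\frac{\|a(\phi_j)\|^2}{\lambda_j}=2\sum_i\nu(i)\int_0^\infty\|a(f_{i,t})\|^2\,dt.\tag{6}$$

For $t>0$ the function $f=f_{i,t}$ is positive and has $\nu$-mean one. Let $\bar f_e$ be its average over the two ends of $e$, so that $\sum_ep_e\bar f_e=1$. The logarithmic mean is at most the arithmetic mean, so (5) and the Cauchy–Schwarz inequality yield

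$$\|a(f)\|^2\le\sum_e\kappa_e\frac{(\nabla_ef)^2}{\bar f_e}\le\sum_e\kappa_e\nabla_ef\,\nabla_e\ln f=-\frac{d}{dt}\,\mathbb E_\nu[f\ln f].$$

The entropy $\mathbb E_\nu[f\ln f]$ equals $\ln(1/\nu(i))$ at $t=0$ and tends to zero. Thus (6) is at most $2\sum_i\nu(i)\ln(1/\nu(i))\le2\ln m$.

Now let $\mathcal Y\subseteq\mathbf R_+^n$ consist of the vectors $y$ such that some linear routing has $\|r_e\|^2/u_e^2\le y_e$ for all $e$. This set is closed, convex and upward closed. If it did not contain $(2\ln m)\mathbf 1$, separation would give a probability vector $p$ with $\inf_{\mathcal Y}p^Ty>2\ln m$. A small perturbation makes $p$ positive, contradicting the bound on (6). ■

**Corollary 1** *Suppose $\bar d=0$ and let $\mu=2\sqrt{\ln m\,\ln(2n/(\epsilon-\beta))}$. If $u(\delta\mathcal S)\ge(\beta+\mu\sigma)\|a(\mathcal S)\|$ for all cuts, then $u$ is feasible for (1).*

**Proof:** Apply Lemma 2 to the ball design $u'=u/(\beta+\mu\sigma)$. By the Normal tail bound and a union bound, with probability at least $1-\epsilon+\beta$ we have $|r_e^TH|\le\mu\sigma u'_e$ for all $e$. On this event $a(\mathcal S)^TH\le\mu\sigma u'(\delta\mathcal S)$ for all cuts, so $H\in\mathcal K_\beta(u)$. ■

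Step 1 alone loses a factor of at most $\sqrt{2\ln m}$. Reusing its solution as a list of scenarios reduces this bound to its square root.

**Lemma 3** *The vector $\hat u$ is a ball design, and $c^T\hat u\le(2\ln m)^{1/4}\,\mathrm{ROB}$.*

**Proof:** Lemma 2 gives $c^Tu^1\le\alpha^2\mathrm{ROB}$. Since $\|z_e\|\le1$, we have $c^Tu^2\le\mathrm{ROB}$. This proves the cost bound.

For a cut $\mathcal S$, (3) gives $a(\mathcal S)=\sum_{e\in\delta\mathcal S}\pm u^1_ez_e$, and (2) gives $|a(\mathcal S)^Tz_e|\le u^2(\delta\mathcal S)$. Therefore

$$\|a(\mathcal S)\|^2\le\sum_{e\in\delta\mathcal S}u^1_e\,|a(\mathcal S)^Tz_e|\le u^1(\delta\mathcal S)\,u^2(\delta\mathcal S)\le\hat u(\delta\mathcal S)^2.\qquad■$$

**Lemma 4** *With probability at least $2/3$, we have $c^Tu^3\le\mathrm{OPT}$ and $\mathbb Q_0(H:4u^3\text{ routes }AH)\ge1/2$.*

**Proof:** Consider the sets $\{h:u\text{ routes }Ah\}$, indexed by $u$. By (2), their traces on $T$ points are determined by at most $T2^m$ linear inequalities in $u\in\mathbf R^n$. Hence there are at most $(T2^m+1)^n$ traces. By the Vapnik–Chervonenkis inequality [7, Theorem 12.5], all their empirical measures are within $0.05$ of their $\mathbb Q_0$-measures, except with probability $8(T2^m+1)^ne^{-T/12800}$. This is at most $1/3$ for large $C$. Assume that the estimates hold.

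Since $\bar d\ge0$, a feasible design for (1) routes $AH$ with probability at least $3/4$. It therefore routes at least $0.7\,T$ of the demands $AH_j$ and is feasible in Step 4. Thus $c^Tu^3\le\mathrm{OPT}$.

Conversely, $\sum_j\theta_j\ge0.7\,T$ forces $\theta_j\ge1/4$ for at least $0.6\,T$ indices. The design $4u^3$ routes $AH_j$ for these indices, so it routes $AH$ with probability at least $0.55$. ■

**Theorem 1** *Under Assumption 1, ReserveDesign runs in polynomial time. With probability at least $2/3$ it returns a feasible design for (1) of cost at most $(5+2(\ln m)^{1/4})\,\mathrm{OPT}$.*

**Proof:** Assume the conclusion of Lemma 4. By the Gaussian isoperimetric inequality [5], the $\sigma t$-neighborhood of a set of $\mathbb Q_0$-measure at least $1/2$ has measure at least $\Phi(t)$. So with probability at least $1-\epsilon+\beta$ we can write $H=h+z$, where $4u^3$ routes $Ah$ and $\|z\|\le\zeta-\beta$. For every cut we then have

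$$\bar d(\mathcal S)+a(\mathcal S)^TH+\beta\|a(\mathcal S)\|\le u^4(\delta\mathcal S)+4u^3(\delta\mathcal S)+\zeta\hat u(\delta\mathcal S).$$

The output is feasible by Lemma 1. By (4), both $c^Tu^4$ and $\zeta\,\mathrm{ROB}$ are at most $\mathrm{OPT}$. The cost is thus at most $(5+(2\ln m)^{1/4})\mathrm{OPT}$.

The larger constant in the statement allows for finite precision. It suffices to solve Step 1 within a factor $1.1$ and to round $\alpha$ and $\zeta$ up by at most one percent. Rounding the samples by at most $\zeta/100$ is offset by increasing $\zeta$ by that amount. ■

### 3.1 Discussion of the algorithm

The number of samples does not depend on $\epsilon$ or $\beta$. The reserve is also useful for non-Normal centers: for any $\mathbb Q_0$, adding $\beta\hat u$ to a design with violation probability at most $\epsilon-\beta$ under $\mathbb Q_0$ makes it feasible for (1).

A fourth root also occurs in the piecewise affine policies of Ben-Tal, El Housni and Goyal [4] for covering problems over the non-negative part of a ball. Their ratio is the fourth root of the dimension. Here Lemma 2 brings it down to the fourth root of $\ln m$.

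## 4 A lower bound for polynomial-time algorithms

The randomized Exponential Time Hypothesis implies that no bounded-error randomized algorithm decides 3SAT instances with $N_0$ clauses in time $2^{o(N_0)}$ [13]. We combine it with Dinur's nearly linear PCP theorem [8], in the following form.

*There are a constant $\gamma>0$ and a polynomial-time map from 3CNF formulas with $N_0$ clauses to 3CNF formulas with $N=N_0(\ln N_0)^{O(1)}$ clauses. Satisfiable formulas are mapped to satisfiable ones. Unsatisfiable formulas are mapped to formulas in which every assignment violates at least $\gamma N$ clauses.*

We call formulas of the latter kind *$\gamma$-unsatisfiable*. We first turn games into networks, then turn a formula into a game, and finally pass from congestion to cost.

### 4.1 Networks from games

A *game* is a finite rooted tree of positions. At a non-terminal position a question is drawn uniformly from a finite set, and the player selects one of finitely many permitted answers. The question and the answer determine the next position. On reaching a position $p$ the player collects a vector $y(p)\in\mathbf R^k_+$ with $\|y(p)\|\le1$. The root $o$ has $y(o)=0$. Let $\operatorname{val}(p)$ be the maximum, over strategies, of the norm of the expected sum collected after $p$.

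Represent $o$ by a link of weight $w(o)=1$ from $s$ to a new node. Recursively, replace the link of each non-terminal position $p$ by parallel paths from its tail to its head, one for each question. The path for a question has one link for each permitted answer, representing the resulting position. Each new link has weight $w(p)$ divided by the number of questions. Recursive substitution of parallel paths is also the basis of the reduction in [2].

The result is a series-parallel network whose links are the terminal positions. Let $u^0$ be the vector of their weights. To define $A$, let every position $p$, terminal or not, add $w(p)y(p)$ to the row of its head and subtract it from the row of its tail.

**Lemma 5** $\operatorname{val}(o)\le\operatorname{con}(u^0)\le1+\max_p\operatorname{val}(p)$.

**Proof:** Given a deterministic strategy, build a cut $\mathcal S$ from the root down, starting with the head of $o$ in $\mathcal S$. If both ends of a position are on the same side, put its new nodes on that side. Otherwise, let each of its paths enter $\mathcal S$ exactly at the link of the chosen answer.

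The positions with separated ends are those that the strategy can reach, and $w(p)$ is the probability of reaching them. Thus $u^0(\delta\mathcal S)=1$ and $a(\mathcal S)$ is the expected sum collected. This proves the first inequality.

For the second, fix any cut $\mathcal S$. Let $\chi(p)=1$ if it separates the ends of $p$, and $\chi(p)=0$ otherwise. Since $y\ge0$, there is a unit vector $x\ge0$ with

$$\|a(\mathcal S)\|\le\sum_p\chi(p)w(p)\,x^Ty(p).$$

Let $G(p)$ be the part of this sum that comes from strict descendants of $p$. Let $C(p)$ be the weight of the separated terminal positions in the subtree rooted at $p$.

Let $V(p)$ be the largest expected sum of the scalars $x^Ty$ that can be collected after $p$. For non-terminal $p$, it is the average over questions of the maximum over answers of $x^Ty(p')+V(p')$, where $p'$ is the resulting position. Put

$$W=\max_p\{x^Ty(p)+V(p)\}\le1+\max_p\operatorname{val}(p).$$

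We claim that

$$G(p)\le W\,C(p)-\chi(p)w(p)\big(W-V(p)\big).\tag{7}$$

Both sides vanish at terminal positions. If (7) holds for the children $p'$ of $p$, then

$$G(p)\le W\,C(p)-\sum_{p'}\chi(p')w(p')\big(W-x^Ty(p')-V(p')\big).$$

Every term of the last sum is non-negative. If $\chi(p)=1$, each path contains a separated link, so the sum is at least $w(p)(W-V(p))$. This proves (7). At the root it gives $\|a(\mathcal S)\|\le G(o)\le W\,u^0(\delta\mathcal S)$. ■

The upper bound involves every position, because a cut may start anywhere in the tree. The game must therefore defeat a dishonest player even after an arbitrary history.

### 4.2 A game for satisfiability

Fix $\eta\in(0,1/5)$ and a 3CNF formula with $N$ clauses. Set

$$B=\lceil N^{1/5-\eta}\rceil,\qquad\xi=\lceil N^\eta\rceil,\qquad J=B^4\xi^2,\qquad q=B^3\xi=B\sqrt J,\qquad M=q^2,$$

$$b=\Big\lceil\tfrac2\gamma\big(\ln M+N/J\big)\Big\rceil,\qquad t=\Big\lceil\tfrac2\gamma(2J+1)\ln M\Big\rceil.$$

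Draw lists $\mathcal U_1,\dots,\mathcal U_M$, each consisting of $b$ independent uniform clauses. The probability that some $J$ lists together miss more than $\gamma N/2$ clauses is at most $M^J2^Ne^{-\gamma bJ/2}\le(2/e)^N$. We therefore assume that

$$\text{any }J\text{ of the lists together cover at least }(1-\gamma/2)N\text{ clauses.}\tag{8}$$

Asking for assignments to large random sets of clauses is an idea from [1, 9].

A *label* is a pair $(i,\pi)$, where $\pi$ assigns values to the variables of $\mathcal U_i$. The labels index the coordinates of $\mathbf R^k$. The game has $B$ phases, each consisting of one commitment followed by $q$ probes.

(i) *Commitment.* The question is a uniformly random $t$-tuple of clauses. The answer is any assignment $\tau$ to their variables. Nothing is collected.

(ii) *Probe.* The question is a uniformly random $i\in\{1,\dots,M\}$. The player may pass and collect nothing. Otherwise the player names a label $(i,\pi)$ such that $\pi$ satisfies all clauses of $\mathcal U_i$ and agrees with the current phase's $\tau$ on their common variables. The unit coordinate vector of this label is then collected.

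**Lemma 6** *If the formula is satisfiable, then $\operatorname{con}(u^0)\ge B$. If it is $\gamma$-unsatisfiable and (8) holds, then $\operatorname{con}(u^0)\le5$. The network and the matrix $A$ can be written down in time $\exp(O(N^{1-\eta}))$.*

**Proof:** Suppose the player always follows one satisfying assignment. All $Bq$ probes have the same expected payoff, a vector with $M$ entries equal to $1/M$. Its norm is $1/q$. Thus $\operatorname{val}(o)\ge B$, and Lemma 5 applies.

Now suppose the formula is $\gamma$-unsatisfiable. Fix a unit vector $x\ge0$ and measure payoffs by their inner product with $x$. Given a commitment $\tau$, the expected payoff of a probe is at most $\Sigma(\tau)/M$, where

$$\Sigma(\tau)=\sum_{i=1}^M\max\{x_{i,\pi}:(i,\pi)\text{ is permitted under }\tau\}$$

and an empty maximum is zero. By Cauchy–Schwarz, $\Sigma(\tau)\le\sqrt M=q$. Hence the remainder of a phase already in progress is worth at most $q\cdot q/M=1$.

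A phase that has not yet begun is worth much less. Call a label $(i,\pi)$ *heavy* if $\pi$ satisfies $\mathcal U_i$ and $x_{i,\pi}\ge1/M$. There are at most $M^2$ heavy labels. The other labels contribute at most $1$ to $\Sigma(\tau)$.

Fix $J$ heavy labels with distinct indices. Call a variable *disputed* if two of these labels give it different values. Take a full assignment that agrees with the labels on all undisputed variables. It satisfies every clause of the $J$ lists that has no disputed variable, yet it violates at least $\gamma N$ clauses. By (8), at least $\gamma N/2$ clauses contain a disputed variable.

If the commitment question includes one of these clauses, no $\tau$ agrees with all $J$ labels. The question avoids them with probability at most $e^{-\gamma t/2}\le M^{-2J-1}$. There are at most $M^{2J}$ choices of the $J$ labels. So, except with probability $1/M$, *every* answer $\tau$ permits heavy labels at fewer than $J$ indices. In that case Cauchy–Schwarz gives $\Sigma(\tau)\le\sqrt J+1$. Consequently,

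$$\mathbb E\max_\tau\Sigma(\tau)\le\sqrt J+1+q/M\le3\sqrt J.$$

Whatever the history, a new phase is therefore worth at most $3q\sqrt J/M=3/B$. From any position the total is at most $1+B\cdot3/B=4$. Since $x$ was arbitrary, $\operatorname{val}(p)\le4$ for all $p$, and Lemma 5 gives $\operatorname{con}(u^0)\le5$.

It remains to bound the size. A commitment has at most $(8N)^t$ outcomes, and a probe has at most $M(8^b+1)$. Hence

$$
\begin{aligned}
\ln n&\le Bt\ln(8N)+Bq\ln\big(M(8^b+1)\big)\\
&=O\big(B^5\xi^2\ln^2N+N/\xi\big)=O(N^{1-\eta}).
\end{aligned}\tag{9}
$$

Also $m\le n+1$ and $k\le M8^b=\exp(O(N^{1-\eta}))$. The depth of the game and the bit length of each weight are polynomial in $N$. ■

When $\bar d=0$, the separation oracle of [10] at $h=0$ must decide whether $\beta\operatorname{con}(u)\le1$. Lemma 6 shows that this is hard even approximately. The following theorem covers algorithms that use no such oracle.

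### 4.3 From congestion to cost

**Theorem 2** *Assume the randomized Exponential Time Hypothesis and let $\eta\in(0,1/5)$. No randomized polynomial-time algorithm returns, with probability at least $2/3$ on every instance of (1), a feasible design of cost at most $\lceil(\ln m)^{1/5-\eta}\rceil\,\mathrm{OPT}$. This remains true for series-parallel networks with $\bar d=0$, $\epsilon=1/4$, $\beta=1/8$ and $\sigma=\beta/\lceil2\ln(16n)\rceil$, when $A$ and $c$ are part of the input.*

**Proof:** Suppose such an algorithm exists. Apply the PCP theorem to a 3SAT instance and build the network of Lemma 6, with the stated parameters. Let $D=\lceil(\ln m)^{1/5-\eta}\rceil$. By (9), $B>180D$ for large $N$. As in [2], we estimate congestion by calling the algorithm with many cost vectors.

We first reduce the failure probability. For a given $c$, run the algorithm $5R$ times, replacing any output that is not a design by $0$. Let $u(c)$ be the sum of the $3R$ cheapest outputs, divided by $R$. Except with probability $e^{-\Omega(R)}$, at least $3R$ runs succeed. Then all retained outputs cost at most $D\cdot\mathrm{OPT}$, and at least $R$ of them are feasible. By (4),

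$$c^Tu(c)\le3D\cdot\mathrm{OPT},\qquad u(c)/\beta\text{ is a ball design.}\tag{10}$$

With $R=O(\ln n)$, (10) holds in all the calls below with probability at least $0.9$.

Start with weights $\omega_e=1$ and perform $I=\lceil2n\ln n\rceil$ rounds. In each round set

$$p_e=\frac12\Big(\frac{\omega_e}{\sum_{e'}\omega_{e'}}+\frac1n\Big),\qquad c_e=\frac{p_e}{u^0_e},\qquad\ell_e=\frac{u(c)_e}{30\beta D\,u^0_e}.$$

If $p^T\ell>1$, stop and report "satisfiable". Otherwise $\ell_e\le2n$ for every $e$, and we multiply $\omega_e$ by $1+\lceil\ell_e\rceil/(2n)$. If all rounds are completed, report "unsatisfiable".

Suppose the formula is $\gamma$-unsatisfiable. Then $\operatorname{con}(u^0)\le5$. The choice of $\sigma$ gives $\mu\sigma\le\beta$ in Corollary 1, so $10\beta u^0$ is feasible. Since $c^Tu^0=1$, we have $\mathrm{OPT}\le10\beta$ in every round. By (10), $p^T\ell\le1$ throughout, and the report is correct.

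Conversely, suppose all rounds are completed. In each round the $\omega$-weighted average of $\lceil\ell_e\rceil$ is at most $3$, so the total weight grows by a factor of at most $e^{3/(2n)}$. Let $\bar\ell_e$ be the average of $\ell_e$ over the rounds. Using $1+x\ge2^x$ on $[0,1]$, the final weights satisfy

$$2^{I\bar\ell_e/(2n)}\le\omega_e\le n\,e^{3I/(2n)}.$$

Hence $\bar\ell_e\le4/\ln2<6$. The average of the vectors $u(c)/\beta$ is therefore a ball design bounded above by $180D\,u^0$. Thus $\operatorname{con}(u^0)\le180D<B$, and the formula is unsatisfiable by Lemma 6.

The cost vectors have bit length polynomial in $n$ and $N$. The whole procedure takes time $\exp(O(N^{1-\eta}))=2^{o(N_0)}$, contradicting the hypothesis. ■

## 5 An example with independent demands

In this section $A=I$, as in the experiments of [10], and $\bar d=0$, $\sigma=1$. The demand of a cut $\mathcal S$ then has standard deviation $\sqrt{|\mathcal S|}$. On the planar grid, the analogous comparison between individual cuts and joint feasibility is the matching theorem of Leighton and Shor [14], where the factor is of order $(\ln m)^{3/4}$. Other planar networks are worse.

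**Theorem 3** *For every integer $L\ge1$ there are a planar network with $16^L/4\le m\le16^L$ and $n\le3m$, and a design $u^0$, such that $u^0(\delta\mathcal S)\ge\sqrt{|\mathcal S|}$ for all cuts, but*

$$\mathbb Q_0\big(H:(L/5)u^0\text{ routes }H\big)\le e^{-L^2/51}.$$

**Proof:** Let $\mathcal G_0$ be one link of capacity $1$. Let $\mathcal G_j$ consist of four parallel branches between two terminals, each branch being two copies of $\mathcal G_{j-1}$ in series. The junction of these two copies is the center of a star with $16^{j-1}$ nodes in total, whose links have capacity $4^L$. By induction, $\mathcal G_j$ has at most $16^j/2$ non-terminal nodes, and separating its terminals takes capacity at least $4^j$. We use $\mathcal G_L$, with terminals $s$ and $s'$. It has $8^L$ links outside the stars, and the bounds on $m$ and $n$ follow.

If $\mathcal S$ splits a star or contains $s'$, then $u^0(\delta\mathcal S)\ge4^L\ge\sqrt m$. For the remaining cuts we prove the following by induction: in a copy of $\mathcal G_j$ with both terminals outside $\mathcal S$, the number of nodes in $\mathcal S$ is at most the square of the cut capacity.

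A branch whose junction is in $\mathcal S$ has cut capacity at least $2\cdot4^{j-1}$, and at most $2\cdot16^{j-1}$ non-terminal nodes. In any other branch the induction hypothesis applies to both copies of $\mathcal G_{j-1}$. A sum of squares of non-negative numbers is at most the square of their sum, so the induction is complete.

It follows that $F(h)=\max_{\mathcal S}h(\mathcal S)/u^0(\delta\mathcal S)$ is 1-Lipschitz. To bound its mean, construct a cut from the top down, starting with $s'\in\mathcal S$. A copy whose terminals are on the same side is placed entirely on that side. In a copy with separated terminals, each of the four junction stars joins $\mathcal S$ exactly when its total demand is positive.

There are $4^{L-j}$ separated copies of $\mathcal G_j$. In particular, the cut has capacity $4^L$. Each junction star of such a copy contributes $4^{j-1}/\sqrt{2\pi}$ to $\mathbb E\,H(\mathcal S)$. Every other node is placed without looking at its demand and contributes zero. Summing over $j=1,\dots,L$ gives $\mathbb EF(H)\ge L/\sqrt{2\pi}$.

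Gaussian concentration [5] states that $\mathbb Q_0(F\le\mathbb EF-x)\le e^{-x^2/2}$ for 1-Lipschitz $F$ and $x\ge0$. Take $x=L/\sqrt{2\pi}-L/5$ and apply (2). ■

For $L\ge6$ the example has three consequences.

**Cut-wise margins.** The design $(L/5)u^0$ gives each cut a margin of $\Omega(\ln m)$ standard deviations and is infeasible. For fixed $\epsilon-\beta$, the order of $\mu$ in Corollary 1 is therefore attained.

**Affine rules.** Suppose an affine flow $v^0+Rh$ routes every $\|h\|\le1$ within $u$. Each of its at most $2n+m\le7m$ constraints reads $g^Th\le g_0$, with $\|g\|\le g_0$ and $g_0$ linear in $(v^0,u)$. Let $\theta=\sqrt{2\ln(14m)}$. By a union bound, $\theta v^0+RH$ routes $H$ within $\theta u$ with probability at least $1/2$. Hence $(L/(5\theta))u^0$ supports no such rule.

The designs that do support one form a closed, convex, upward closed set. By separation, for some $c>0$ they all cost at least $(L/(5\theta))c^Tu^0=\Omega(\sqrt{\ln m})\,\mathrm{ROB}$. Thus Lemma 2 is tight up to a constant, and affine routing cannot match Lemma 3. A related $\sqrt{\ln m}$ obstruction to linear maps on the grid appears in Naor and Schechtman [15].

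**Chance constraints on the multipliers.** The proposal in [10, § 6] requires the robust dual inequalities to hold only for most multipliers $\lambda$, under a measure $\mathbb P$. Here each such inequality has the form $f_\lambda^Th+\beta\|f_\lambda\|\le g_\lambda^Tu$. Since $u^0$ routes the unit ball, $\|f_\lambda\|\le g_\lambda^Tu^0$. At $u=(L/5)u^0$, each inequality therefore fails with $\mathbb Q_0$-probability at most $\vartheta^2$, where

$$\vartheta=e^{-(L/5-1)^2/4}=m^{-\Omega(\ln m)}.$$

Let $\mathbb P$ be any measure that does not depend on $h$. By Fubini's theorem and Markov's inequality, for all but a fraction $\vartheta$ of the scenarios the violated multipliers have $\mathbb P$-mass at most $\vartheta$. For large $m$, the relaxation accepts this design at any inverse-polynomial tolerance, although its true violation probability tends to one.

## 6 Conclusion

For two-way networks satisfying Assumption 1, the extreme point assumption of [10] can be removed at a cost factor $O((\ln m)^{1/4})$. Under the randomized Exponential Time Hypothesis, the exponent cannot be reduced below $1/5$.

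We have not closed the gap between these exponents. In (9), the probes force $J$ to exceed $B^4$, which alone would allow the exponent $1/4$. The additional factor $B$ arises because a commitment of about $J$ clauses is renewed in every phase.

Two other questions remain. Theorem 2 uses correlated demands of both signs, so a better ratio may be possible for independent demands. Theorem 1 uses two-way links and gives no guarantee for general directed networks.
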